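# Fixed-Size Active Inference at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Active statistical inference chooses which units to label and uses predictions for the rest. Skalnes and Oberst (2026) prove that Z-estimators are asymptotically normal under Conditional Poisson Sampling (CPS), with a limiting variance no larger than under Poisson Sampling (PS). At a finite budget that ordering can fail, and we give comparisons that hold at every budget. Let $d$ be the variance of the PS sample size. For every population and policy, shrinking the CPS error by a factor $1-(\tfrac12+o(1))/d$ makes its entire moment generating function no larger than that of PS. The exact CPS variance exceeds its asymptotic formula by a factor of at most $1+(\tfrac12+o(1))/d$. Both bounds are explicit, and the constant $\tfrac12$ is optimal in both. With one extra label, CPS has variance at most that of PS on every population, which no design and unbiased estimator can achieve without that label. For i.i.d. data and policies specified through odds, the extra label is unnecessary. For Z-estimators, we obtain a finite-sample deviation bound governed by the CPS sandwich variance and recover the normal limit under weaker conditions.

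## 1 Introduction

A limit theorem describes a study that can grow without end, but a scientist runs one study with one budget. When labels are expensive, that budget is small. Advice about which units to label is most useful when it holds at the budget in hand.

*Active statistical inference* combines predictions on all units with labels on a weighted sample (Zrnic and Candès, 2024). The usual design is Poisson Sampling (PS), whose sample size is random. Skalnes and Oberst (2026) propose Conditional Poisson Sampling (CPS), which spends the budget exactly. Their main theorem gives the normal limit of a Z-estimator under each design, and the limit under CPS has the smaller covariance.

Their theorem needs a growing population, a positive limiting sampling fraction, and a convergent policy bounded away from $0$ and $1$. It does not say what happens at a given budget, where the ordering can reverse. With uniform weights and $N$ residuals that average to zero, the variance of CPS is $N/(N-1)$ times that of PS.

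We determine how large such a reversal can be and how to remove it.

- **The whole moment generating function is controlled** (Theorem 1). Every Chernoff bound for the PS error transfers to CPS at a relative cost of about $1/(2d)$, where $d$ is the variance of the PS sample size. A bound of the same size holds for the variance. Neither constant can be improved.
- **One extra label removes the reversal** (Theorem 2). CPS with $n+1$ labels has variance at most that of PS with $n$ expected labels, for every population and policy.
- **The results lift to Z-estimation** (Theorem 3). We give exact covariance comparisons, including one at equal budgets, and a deviation bound at each $n$. The CPS limit of Skalnes and Oberst follows from second moments instead of fourth.

The technical obstacle is that residuals have both signs. The negative dependence of CPS reduces the variance of a sum with positive coefficients, but it can increase the variance of a signed sum. We handle signed sums by studying the symmetric difference of two independent CPS samples.

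## 2 Related Work

The asymptotic theory of CPS is due to Hájek (1964); see also Berger (1998). Boistard et al. (2012) expand its joint inclusion probabilities, with unspecified constants in the remainder. Skalnes and Oberst (2026) carry Hájek's theory to prediction-powered Z-estimation (Angelopoulos et al., 2023), and we use their setting. Fine stratification can lower the limiting variance further by changing the design (Cytrynbaum, 2026). Our subject is CPS itself.

Among finite-sample results, Qualité (2008) shows that CPS improves on sampling with replacement, and Ruetz and Schnass (2022) bound matrices of inclusion probabilities. The closest result is that of Cesari and Colomboni (2026), who prove a conjecture of Anari et al. (2026). In our language, they show that the exact variance lies between one and two times Hájek's formula. We quote their lower bound and replace the upper factor $2$ by the asymptotically optimal one.

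For tails, negative association (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012) and a split into positive and negative parts give Theorem 1(i) with the factor $\rho=\tfrac12$. Our factor tends to one at the optimal rate. Bertail and Clémençon (2019) prove Bernstein-type bounds involving the asymptotic variance, with an unspecified constant in front. Our comparison has no such constant and is not tied to one tail bound.

We borrow two ideas. Passing from covariance bounds under exponential tilts to an entropy inequality comes from the study of entropic independence (Anari et al., 2022; Chen and Eldan, 2022), and such inequalities are dual to exponential moment bounds (Carlen and Cordero-Erausquin, 2009). The converse in Theorem 2 adapts the admissibility argument of Godambe and Joshi (1965).

## 3 A Primer on Fixed-Size Sampling

### 3.1 Poisson and Conditional Poisson Sampling

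A *sample* is a vector $s\in\{0,1\}^N$, which we identify with a subset of the $N$ units. A *policy* with budget $n\in\{1,\dots,N-1\}$ is a vector $\pi\in(0,1)^N$ that sums to $n$. Write
$$v_i:=\pi_i(1-\pi_i),\qquad d=d(\pi):=\sum_i v_i .$$

**Definition 1 (PS and CPS).** PS draws the $s_i$ independently with means $\pi_i$. CPS of size $n$ with *odds* $\lambda\in(0,\infty)^N$ gives each $n$-subset $A$ probability $\lambda^A/e_n(\lambda)$. Here $\lambda^A:=\prod_{i\in A}\lambda_i$ and $e_k(\lambda):=\sum_{|A|=k}\lambda^A$, with empty sums equal to zero.

Every policy is the vector of inclusion probabilities of exactly one CPS design, whose odds are unique up to scale (Chen et al., 1994). We call this design CPS with policy $\pi$.

**Definition 2 (One Extra Label).** Given $\pi$, let $\pi^+$ be the inclusion probabilities of CPS with the same odds and size $n+1$.

### 3.2 Design-Based Analysis

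Fix values $w_1,\dots,w_N\in\mathbb R^\ell$. The error of the Horvitz–Thompson (HT) estimator of their mean is
$$\mathcal E(w):=\frac1N\sum_i\Big(\frac{s_i}{\pi_i}-1\Big)w_i .$$
For $w_i=y_i-f(x_i)$, this is also the error of the prediction-powered mean with predictor $f$. With $\beta:=d^{-1}\sum_i(1-\pi_i)w_i$, define
$$\Sigma_{\rm ps}(\pi):=\frac1N\sum_i w_iw_i^\top\frac{1-\pi_i}{\pi_i},$$
$$\Sigma_{\rm cps}(\pi):=\frac1N\sum_i (w_i-\pi_i\beta)(w_i-\pi_i\beta)^\top\frac{1-\pi_i}{\pi_i}=\Sigma_{\rm ps}(\pi)-\frac dN\beta\beta^\top .$$
These are the matrices that Skalnes and Oberst compare. The first equals $N\,\mathrm{Var}_{\rm ps}\,\mathcal E(w)$. The second is only an approximation, due to Hájek, of
$$V_{\rm cps}(\pi):=N\,\mathrm{Var}_{\rm cps}\,\mathcal E(w).$$
In $V_{\rm cps}(\pi^+)$, both the design and the HT weights use $\pi^+$.

## 4 The Finite-Sample Case for CPS: Theoretical Results

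Section 4.1 holds the population fixed and assumes nothing about it. Section 4.2 adds model randomness and nonlinear estimating equations. Proofs are in Appendix A. The bounds depend on the policy through
$$\phi(d):=\frac1{\max\{2,\ d,\ 2d-5\}},\qquad 
\rho(d):=1-\frac1d\min\Big\{1,\ \frac12+\frac5{2\log d}\Big\}\quad(d>1).$$

### 4.1 Mean Estimation

**Theorem 1 (Sharp Comparison at Equal Budgets).** *Fix any policy $\pi$ and any values $w_i\in\mathbb R^\ell$.*

*(i) If $d>1$ and $0\le\rho\le\rho(d)$, then for all $u,b\in\mathbb R^\ell$,*
$$\mathbb E_{\rm cps}\exp\{\rho\,u^\top\mathcal E(w)\}\ \le\ \mathbb E_{\rm ps}\exp\{u^\top\mathcal E(w-\pi b)\},$$
*where $w-\pi b$ has entries $w_i-\pi_ib$.*

*(ii)* $\quad\Sigma_{\rm cps}(\pi)\ \preceq\ V_{\rm cps}(\pi)\ \preceq\ \Sigma_{\rm cps}(\pi)/(1-\phi(d)).$

*(iii) For any $c<\frac12$, there are policies with arbitrarily large $d$ for which (i) fails with $\rho=1-c/d$, and (ii) fails with $c/d$ in place of $\phi(d)$.*

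The left inequality in (ii) is due to Cesari and Colomboni (2026).

Taking $b=0$ in (i) compares CPS with PS as it is normally used. Taking $b=\beta$ compares CPS with a sum of independent terms whose covariance is exactly $\Sigma_{\rm cps}/N$. So the variance reduction of CPS carries over to exponential tail bounds.

The corrections are small at practical budgets. With $100$ labels and $d=90$, we have $\rho(d)>0.988$, and the exact variance is within $0.6\%$ of $\Sigma_{\rm cps}$ whatever the residuals are. By (iii), a correction cannot be avoided at equal budgets. For the variance, one label pays for it.

**Theorem 2 (One Extra Label Is Necessary and Sufficient).** *Fix any policy $\pi$ with budget $n$.*

*(i) For all values $w_i\in\mathbb R^\ell$ and all $b\in\mathbb R^\ell$,*
$$V_{\rm cps}(\pi^+)\ \preceq\ \frac1N\sum_i(w_i-\pi_i^+b)(w_i-\pi_i^+b)^\top\,\frac{1-\pi_i}{\pi_i}.$$
*In particular, $V_{\rm cps}(\pi^+)\preceq\Sigma_{\rm ps}(\pi)$.*

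*(ii) No distribution on samples of size at most $n$ admits an estimator of the mean that, for every $w\in\mathbb R^N$, is unbiased and has variance at most $\Sigma_{\rm ps}(\pi)/N$.*

Part (i) holds even when $n=1$ or when probabilities are arbitrarily close to $0$ or $1$. Optimizing over $b$ subtracts a matrix of rank at most one from $\Sigma_{\rm ps}$, as in the asymptotic comparison. Part (ii) allows nonlinear estimators and inclusion probabilities other than $\pi$.

### 4.2 Z-Estimation

Now let $(X_i,Y_i)$ be i.i.d., let $f$ be a fixed predictor, and let the policy be a measurable function of $X_1,\dots,X_N$ with deterministic budget $n$. The target $\theta_0\in\mathbb R^\ell$ solves $\mathbb E\,g_\theta(X,Y)=0$. Put $w_i(\theta):=g_\theta(X_i,Y_i)-g_\theta(X_i,f(X_i))$ and
$$\hat G_N(\theta):=\frac1N\sum_i\Big[g_\theta(X_i,f(X_i))+\frac{s_i}{\pi_i}w_i(\theta)\Big]=\frac1N\sum_i g_\theta(X_i,Y_i)+\mathcal E(w(\theta)).\tag{1}$$
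Given the population, Theorems 1 and 2 apply to the last term at every $\theta$. Let $\hat\theta_N$ be a root of $\hat G_N$ nearest to $\theta_0$, defined arbitrarily if none exists. Skalnes and Oberst assume the root is unique, in which case this is their estimator.

**Assumption 1 (Model).** On a closed ball of radius $R$ about $\theta_0$, the map $\theta\mapsto g_\theta(x,y)\in\mathbb R^\ell$ has an $M(x,y)$-Lipschitz Jacobian. The functions $\|g_{\theta_0}\|^2$, $\|\nabla g_{\theta_0}\|^2$ and $M$ are integrable at $(X,Y)$ and at $(X,f(X))$. The matrix $J:=\mathbb E\nabla g_{\theta_0}(X,Y)$ is invertible.

**Definition 3 (Odds Policy).** An odds policy is the vector of inclusion probabilities of CPS with odds $\lambda_i=\lambda(X_i)$, for a fixed positive measurable function $\lambda$.

An odds policy arises whenever PS with a fixed rule is conditioned on its size. Define the linear term of the estimator and its finite-population sandwich variance by
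$$L_N:=-J^{-1}\hat G_N(\theta_0),\qquad \Sigma_N:=\frac nN\,J^{-1}\big(\Sigma_m+\Sigma_{\rm cps}(\pi)\big)J^{-\top},$$
where $\Sigma_m:=\mathrm{Var}\,g_{\theta_0}(X,Y)$ and $\Sigma_{\rm cps}$ uses the values $w_i(\theta_0)$. Probabilities and variances in the next theorem cover both model and design.

**Theorem 3 (Finite-Sample Z-Estimation with CPS).** *Suppose Assumption 1 holds.*

*(a) (Exact Comparison.) For every $N$, $n$ and policy with $\mathrm{Var}_{\rm ps}(L_N)$ finite,*
$$\mathbb E\,\Sigma_N\preceq n\,\mathrm{Var}_{{\rm cps}(\pi)}(L_N)\preceq\mathbb E\frac{\Sigma_N}{1-\phi(d)},\qquad \mathrm{Var}_{{\rm cps}(\pi^+)}(L_N)\preceq\mathrm{Var}_{{\rm ps}(\pi)}(L_N).$$
*If $\pi$ is an odds policy, then also $\mathrm{Var}_{{\rm cps}(\pi)}(L_N)\preceq\mathrm{Var}_{{\rm ps}(\pi)}(L_N)$.*

*(b) (Deviation Bound.) Suppose that almost surely $\min_i\pi_i\ge\alpha n/N$ and $d\ge d_0$, where $\alpha>0$ and $d_0\ge2$. Suppose that $\|J^{-1}g_{\theta_0}\|$, $\|J^{-1}\nabla g_{\theta_0}\|$ and $\|J^{-1}\|M$ are bounded by $K$. Let $x>0$ satisfy*
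$$\varepsilon:=9K\ell\sqrt{\frac{x+\log(4\ell^2)}{\alpha n}}\le\min\Big\{\frac R2,\frac{\alpha}{14K}\Big\}.$$
*Then under CPS, for every unit vector $u$ and every $\sigma>0$,*
$$P\Big(u^\top(\hat\theta_N-\theta_0)>\frac{\sigma}{\rho(d_0)}\sqrt{\frac{2x}n}+\frac{15K}{\alpha}\varepsilon^2\ \text{ and }\ u^\top\Sigma_Nu\le\sigma^2\Big)\le2e^{-x}.$$

*(c) (Limit.) Suppose $n/N\to r\in(0,1)$. Suppose that, for some $\gamma>0$ and some $\pi^\star$ with values in $[\gamma,1-\gamma]$, almost surely all $\pi_i$ eventually lie in $[\gamma,1-\gamma]$ and $N^{-1}\sum_i(\pi_i-\pi^\star(X_i))^2\to0$. Then $\Sigma_N\to\Sigma$ almost surely, and under CPS*
$$\sqrt n(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma:=rJ^{-1}(\Sigma_m+\Sigma_{\infty,\rm cps})J^{-\top}.$$
*Here $\Sigma_{\infty,\rm cps}$ is $\Sigma_{\rm cps}$ with $\pi^\star(X)$ in place of $\pi_i$ and expectations in place of averages.*

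Parts (a) and (b) are the main gain. They do not need the policy to converge, and they allow any sampling fraction. In (b), the first term is the Gaussian Chernoff bound at the CPS sandwich variance, up to the factor $1/\rho(d_0)$. The second term is of order $(1+x)/n$, uniformly in $N$.

Part (c) is the CPS statement of Skalnes and Oberst (2026, Theorem 1) without their fourth moments, positive definiteness, or assumed consistency of the finite-population root. As in their proof, normality comes from Hájek's theorem.

## 5 Examples

Two calculations mark the limits of the theory.

**A Polarized Policy: The Constant $\frac12$ Is Attained.** This example proves Theorem 1(iii). Fix $z>0$. Take $m$ high units with odds $1$, take $m$ low units with odds $z^2/(4m^2)$, and set $n=m$. The inclusion probabilities are $1-p$ and $p$ for some $p$. Let $w_i=\pi_i$ on high units and $w_i=-\pi_i$ on low units. Then $\beta=0$, so $\Sigma_{\rm cps}=\Sigma_{\rm ps}$.

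Let $Z$ count the omitted high units plus the sampled low units, so that $N\mathcal E(w)=\mathbb EZ-Z$. Under PS, $Z$ is binomial with parameters $2m$ and $p$, and has variance $d$. Under CPS,
$$P(Z=2k)\propto\binom mk^2\Big(\frac z{2m}\Big)^{2k}.$$
As $m\to\infty$, these weights converge to, and are dominated by, $(z/2)^{2k}/k!^2$. Writing $I_0,I_1$ for the modified Bessel functions, we get under CPS
$$P(Z=0)\to\frac1{I_0(z)},\qquad \mathbb EZ\to d_z:=\frac{zI_1(z)}{I_0(z)},\qquad \mathbb EZ^2\to z^2 .$$
Hence $d\to d_z$, and under PS the count $Z$ tends to a Poisson variable with mean $d_z$. As $z\to\infty$, the standard expansions give
$$d_z=z-\tfrac12-\tfrac1{8z}+O(z^{-2}),\qquad \log I_0(z)=z-\tfrac12\log z+O(1).$$
The variance ratio $V_{\rm cps}/\Sigma_{\rm cps}$ therefore tends to
$$\frac{z^2-d_z^2}{d_z}=1+\frac1{2d_z}+O(z^{-2}).$$

Next suppose Theorem 1(i) holds with $\rho=1-c/d$ for infinitely many $m$. Take $b=0$ and $u=Nt$, keep only the event $Z=0$ on the left, and let $m\to\infty$:
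$$(d_z-c)t-\log I_0(z)\le d_z(e^{-t}-1+t).$$
At $t=\log d_z$ this reads $c\log d_z\ge\frac12\log z-O(1)$. So for $c<\frac12$, both bounds fail once $z$ and then $m$ are large.

**A Proportional Policy: Equal-Budget Dominance Does Not Extend to All Policies.** Let $N=3$ and $n=2$. Let $X$ be uniform on $\{3,4,5\}$, and set $\pi_i=2X_i/\sum_jX_j$. Exactly one unit is omitted, so the joint inclusion probability is $\pi_{12}=\pi_1+\pi_2-1$, and
$$1-\frac{\pi_{12}}{\pi_1\pi_2}=\frac{X_3^2-(X_1-X_2)^2}{4X_1X_2}.$$
Take $w=Xh(X)$ with $(h(3),h(4),h(5))=(55,-95,43)$. Then $\mathbb Eh=1$, $\mathbb E[Xh]=0$ and $\mathbb E[X^2h]=\mathbb EX^2=50/3$. Equation (5) in the appendix gives $\mathbb E[\Sigma_{\rm ps}-V_{\rm cps}]=-25/3$. So CPS can lose to PS even on average over i.i.d. populations.

### 5.1 Discussion

A practitioner who wants an exact variance guarantee has two options. One extra label gives it on every population. Specifying the policy through odds gives it on average over i.i.d. populations at no cost.

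The exact comparisons concern the linear term $L_N$, which for a mean is the estimation error itself. For nonlinear equations, Theorem 3(b) pays a remainder whose constants we have not optimized. We do not know whether one extra label also gives exact dominance of moment generating functions.

## 6 Conclusion

The comparison between CPS and PS does not have to rest on a limit. At equal budgets, the worst-case relative cost of fixing the sample size is asymptotic to $1/(2d)$, both in variance and in the scale of exponential moments. For the variance, that cost is at most one label. These guarantees hold for every policy, and they give finite-sample bounds for prediction-powered Z-estimators.

## Appendix A: Proofs

### A.1 Proof Strategy

Write $\Gamma$ for the covariance matrix of $s$ under CPS, and let $D:=\mathrm{diag}(v_i)$. Lemma 1 bounds $\Gamma$ by a diagonal matrix. Lemma 2 estimates that diagonal in terms of $d$, and Lemma 3 integrates the estimate along a path of policies. These give Theorem 1. Lemma 4 estimates the same diagonal in terms of the design with one fewer label, which gives Theorem 2.

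We use three known results about CPS.

- **(F1)** The indicators are negatively associated (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012). In particular, $\mathbb E\prod_jh_j(s_j)\le\prod_j\mathbb Eh_j(s_j)$ for nonnegative $h_j$ that are all nondecreasing or all nonincreasing.
- **(F2)** $\Gamma\succeq D-vv^\top/d$ (Cesari and Colomboni, 2026, Theorem 1.1). We use this only for the lower bounds in Theorems 1(ii) and 3(a).
- **(F3)** For scalar values, if $d\to\infty$ and $\max_i|w_i/\pi_i-\beta|/\sqrt{N\Sigma_{\rm cps}}\to0$, then $\sqrt{N/\Sigma_{\rm cps}}\,\mathcal E(w)\xrightarrow{d}\mathcal N(0,1)$. This is a special case of the Lindeberg-type theorem of Hájek (1964); see Berger (1998, Theorem 1).

### A.2 Design Lemmas

**Lemma 1 (Two-Sample Bound).** *Consider CPS of size $n\in\{1,\dots,N-1\}$. For a unit $i$, let $A$ and $B$ be independent CPS samples of sizes $n$ and $n-1$ from the other units, with the same odds. Put $\kappa_i:=\mathbb E[1/|A\triangle B|]$. Then $\Gamma\preceq\mathrm{diag}(v_i(1+\kappa_i))$.*

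*Proof.* Let $s,s'$ be independent samples from the design, with intersection $I$ and symmetric difference $\Delta$. Their joint probability is proportional to $(\lambda^I)^2\lambda^\Delta$. Given $I$ and $\Delta\ne\emptyset$, the vector $s-s'$ is therefore a uniformly random balanced assignment of signs to $\Delta$. Two distinct signs have correlation $-1/(|\Delta|-1)$, so for $a\in\mathbb R^N$,
$$\mathbb E\big[(a^\top(s-s'))^2\mid\Delta\big]=\frac{|\Delta|\sum_{i\in\Delta}a_i^2-(\sum_{i\in\Delta}a_i)^2}{|\Delta|-1}\le\sum_{i\in\Delta}a_i^2\Big(1+\frac1{|\Delta|-1}\Big).$$
The left side vanishes when $\Delta=\emptyset$ and has mean $2a^\top\Gamma a$. Also $P(i\in\Delta)=2v_i$. Given $i\in\Delta$, the set $\Delta\setminus\{i\}$ has the law of $A\triangle B$. Taking expectations proves the claim. ∎

**Lemma 2 (Covariance Bound).** $(1-\phi(d))\,\Gamma\preceq D$.

*Proof.* By Lemma 1, it suffices to show $\kappa_i/(1+\kappa_i)\le\phi(d)$. Let $H:=|B\setminus A|$, so that $\kappa_i=\mathbb E[1/(2H+1)]$.

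*Step 1: The mean of $H$.* For $j\ne i$, put $x_j:=P(j\in B)$, $y_j:=P(j\in A)$ and $\delta_j:=y_j-x_j$. The first two are the inclusion probabilities of $j$ given $s_i=1$ and given $s_i=0$. So $\delta_j\ge0$ by (F1), and $\sum_j\delta_j=1$. Since $\pi_j=\pi_ix_j+(1-\pi_i)y_j$,
$$x_j(1-y_j)=\big(\pi_j-(1-\pi_i)\delta_j\big)\big(1-\pi_j-\pi_i\delta_j\big)\ge v_j-\delta_j\max\{\pi_i,1-\pi_i\}.$$
Summing over $j\neq i$ gives
$$\mu:=\mathbb EH\ge d-v_i-\max\{\pi_i,1-\pi_i\}\ge d-1.$$

*Step 2: Negative moments.* For $t\in[0,1]$, we have $t^H=\prod_j(1-(1-t)1_{j\in B}1_{j\notin A})$. Apply (F1) to $B$ given $A$, and then to $A$:
$$\mathbb E\,t^H\le\prod_j\big(1-(1-t)x_j(1-y_j)\big)\le e^{-(1-t)\mu}.$$
Integrating against $dt$ and $(1-t)\,dt$ gives, when $\mu>0$,
$$\mathbb E\frac1{H+1}\le\frac1\mu,\qquad \mathbb E\frac1{(H+1)(H+2)}\le\frac1{\mu^2}.$$

*Step 3: Conclusion.* Always $\kappa_i\le1$. If $d>1$, then $\kappa_i\le1/\mu\le1/(d-1)$. If $d>3$, the inequality $\frac1{2H+1}\le\frac1{2(H+1)}+\frac1{(H+1)(H+2)}$ gives
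$$\kappa_i\le\frac{\mu+2}{2\mu^2}\le\frac1{2\mu-4}\le\frac1{2d-6}.$$
These three estimates bound $\kappa_i/(1+\kappa_i)$ by $1/2$, $1/d$ and $1/(2d-5)$, respectively. ∎

**Lemma 3 (Exponential Moments).** *If $d>1$ and $0\le\rho\le\rho(d)$, then for every $a\in\mathbb R^N$,*
$$\mathbb E_{\rm cps}e^{\rho a^\top(s-\pi)}\le\mathbb E_{\rm ps}e^{a^\top(s-\pi)}.$$

*Proof.* The left side is convex in $\rho$ with derivative zero at $0$, so we may take $\rho=\rho(d)$. Write $\rho=1-c/d$.

*Step 1: A path of policies.* Let $\Lambda(\eta):=\log\mathbb E_{\rm cps}e^{\eta^\top s}$. Tilting the design by $e^{\eta^\top s}$ gives another CPS design, with policy $\nabla\Lambda(\eta)$. On $\{\eta:\sum_i\eta_i=0\}$, the map $\nabla\Lambda$ is a bijection onto the policies with budget $n$. Its derivative there is positive definite, so its inverse is smooth.

Put $h:=\nabla\Lambda(\rho a)-\pi$ and $q_t:=\pi+th$ for $t\in[0,1]$. Let $\eta_t$, $\Gamma_t$ and $D_t$ belong to the policy $q_t$. Define
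$$F(t):=\mathrm{KL}\big({\rm cps}(q_t)\,\|\,{\rm cps}(\pi)\big)=\eta_t^\top q_t-\Lambda(\eta_t),\qquad F_0(t):=\mathrm{KL}\big({\rm ps}(q_t)\,\|\,{\rm ps}(\pi)\big).$$
Both functions and their first derivatives vanish at $0$. Since $h=\Gamma_t\dot\eta_t$,
$$F''(t)=\dot\eta_t^\top\Gamma_t\dot\eta_t,\qquad F_0''(t)=\sum_i\frac{h_i^2}{q_{t,i}(1-q_{t,i})}=\dot\eta_t^\top\Gamma_tD_t^{-1}\Gamma_t\dot\eta_t .$$
Lemma 2 bounds the largest eigenvalue of $\Gamma_t^{1/2}D_t^{-1}\Gamma_t^{1/2}$ by $1/(1-\phi(d(q_t)))$. The function $d(\cdot)$ is concave and nonnegative, so $d(q_t)\ge(1-t)d$. As $\phi$ is nonincreasing,
$$F''(t)\ge\big(1-\phi((1-t)d)\big)F_0''(t).$$

*Step 2: $F(1)\ge F_0(\rho)$.* Taylor's formula gives
$$F(1)=\int_0^1(1-t)F''(t)\,dt,\qquad F_0(\rho)=\int_0^1(\rho-t)_+F_0''(t)\,dt .$$
Subtract and substitute $y=(1-t)d$:
$$F(1)-F_0(\rho)\ge\frac1d\int_0^d\chi(y)W(y)\,dy,\tag{2}$$
where
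$$\chi(y):=\min\{1,c/y\}-\phi(y),\qquad W(y):=\frac yd\,F_0''\Big(1-\frac yd\Big)\ge0 .$$
If $c=1$, then $\chi\ge0$ and the step is complete.

Otherwise $c=\frac12+\frac5{2\log d}<1$. Each $q_{t,i}(1-q_{t,i})$ is a positive concave function of $y$ on $[0,d]$, so its ratio to $y$ is nonincreasing. Thus $W$ is nondecreasing, and it suffices to show that $\int_{y_0}^d\chi\ge0$ for every $y_0\in[0,d]$.

On $(0,1]$ we have $\chi\ge0$, so assume $y_0\ge1$. Checking $y\le5$ and $y\ge5$ separately shows that $\phi(y)\le\frac1{2y}+\frac5{2y^2}$. Hence
$$\int_{y_0}^d\chi(y)\,dy\ge\frac52\Big[\frac{\log(d/y_0)}{\log d}-\frac1{y_0}+\frac1d\Big].$$
The bracket is concave in $\log y_0$ and nonnegative at $y_0=1$ and $y_0=d$. It is therefore nonnegative in between, and so is the right side of (2).

*Step 3: Duality.* By the definition of $h$, Step 2, and the Gibbs variational inequality, in that order,
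$$\log\mathbb E_{\rm cps}e^{\rho a^\top(s-\pi)}=\rho a^\top h-F(1)\le a^\top(q_\rho-\pi)-F_0(\rho)\le\log\mathbb E_{\rm ps}e^{a^\top(s-\pi)}.\qquad∎$$

**Lemma 4 (A Symmetric Polynomial Inequality).** *For any finite list of positive odds, define*
$$\tau_k:=e_k^2-e_{k+1}e_{k-1},\qquad T_k:=\sum_{|A|=k+1,\ |B|=k}\frac{\lambda^A\lambda^B}{|A\triangle B|}.$$
*Then $e_{k-1}T_k\le e_k\tau_k$ for every integer $k$.*

*Proof.* Newton's inequalities give $\tau_k\ge0$. We induct on the length of the list. For the empty list, $T_k=0$. Suppose the claim holds for a list of length $m$, and append a unit with odds $x$. The new left side vanishes unless $1\le k\le m$, so assume this. Below, all symbols refer to the old list, and $e_k,e_{k-1}>0$.

*Step 1: The recursion.* Appending $x$ changes $e_k$ to $e_k+xe_{k-1}$. It changes $\tau_k$ to $\tau_k+x\omega+x^2\tau_{k-1}$, where $\omega:=e_ke_{k-1}-e_{k+1}e_{k-2}$. We claim that it changes $T_k$ to
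$$T_k+x\tau_k+x^2T_{k-1}.$$

Only the coefficient of $x$ needs an argument. It comes from pairs in which the new unit lies in exactly one set. Removing that unit leaves sets of sizes $(k,k)$ or $(k+1,k-1)$. Fix their intersection and their symmetric difference, of size $2j$. There are $\binom{2j}j$ pairs of the first kind and $\binom{2j}{j-1}$ of the second, each with weight $1/(2j+1)$. The identity
$$\frac{\binom{2j}j+\binom{2j}{j-1}}{2j+1}=\binom{2j}j-\binom{2j}{j-1}$$
shows that the total equals the coefficient of the same monomial in $e_k^2-e_{k+1}e_{k-1}$.

*Step 2: Comparing coefficients.* We must show
$$(e_{k-1}+xe_{k-2})(T_k+x\tau_k+x^2T_{k-1})\le(e_k+xe_{k-1})(\tau_k+x\omega+x^2\tau_{k-1}).$$
The coefficients of $x^0$ and $x^3$ are ordered by the induction hypothesis. For the other two, we use the identity
$$e_{k-1}\omega=e_{k-2}\tau_k+e_k\tau_{k-1}.\tag{3}$$

For $x^1$, we need $e_{k-2}T_k\le e_k\omega$. The hypothesis and (3) give
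$$e_{k-1}e_{k-2}T_k\le e_ke_{k-2}\tau_k\le e_ke_{k-1}\omega .$$

For $x^2$, by (3) we need $e_{k-1}T_{k-1}\le2e_k\tau_{k-1}$. The hypothesis and the trivial bound $T_{k-1}\le e_ke_{k-1}$ give
$$e_{k-1}^2T_{k-1}=\tau_{k-1}T_{k-1}+e_ke_{k-2}T_{k-1}\le2e_ke_{k-1}\tau_{k-1}.$$
Dividing the last two displays by $e_{k-1}$ completes the induction. ∎

### A.3 Proofs for Mean Estimation

Projecting onto a direction reduces each claim to scalar values, so take $\ell=1$.

**Proof of Theorem 1.** Put $a_i:=w_i/\pi_i-b$. Then $a^\top(s-\pi)=N\mathcal E(w-\pi b)$. Under CPS this also equals $N\mathcal E(w)$, because $\sum_i(s_i-\pi_i)=0$. Lemma 3 applied to $a/N$ gives (i).

For $b=\beta$, we have $v^\top a=0$, $a^\top Da=N\Sigma_{\rm cps}$ and $a^\top\Gamma a=NV_{\rm cps}$. So (F2) and Lemma 2 give (ii). Part (iii) is proved in Section 5. ∎

**Proof of Theorem 2.** *(i)* If $n+1=N$, the left side is zero. Otherwise, apply Lemma 1 at size $n+1$, and write $\kappa_i^+$ for its constants. With $a_i=w_i/\pi_i^+-b$, it gives
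$$V_{\rm cps}(\pi^+)\le\frac1N\sum_i(w_i-\pi_i^+b)^2\,\frac{1-\pi_i^+}{\pi_i^+}\,(1+\kappa_i^+).\tag{4}$$
Fix $i$, and evaluate all polynomials on the odds of the other units. By Lemma 4,
$$1+\kappa_i^+=1+\frac{T_n}{e_{n+1}e_n}\le\frac{e_n^2}{e_{n+1}e_{n-1}}.$$
Definition 1 gives
$$\frac{1-\pi_i^+}{\pi_i^+}=\frac{e_{n+1}}{\lambda_ie_n},\qquad\frac{1-\pi_i}{\pi_i}=\frac{e_n}{\lambda_ie_{n-1}}.$$
So the weight of unit $i$ in (4) is at most $(1-\pi_i)/\pi_i$.

*(ii)* Suppose such a design exists, with inclusion probabilities $\pi_i'$. Let $\hat t$ be $N$ times the estimator, and let $\mathbf 1_i$ be the $i$th basis vector. Statements about $\hat t$ below hold almost surely.

At $w=0$ the variance bound is zero, so $\hat t=0$ whenever all observed values vanish. At $w=\pm\mathbf 1_i$, it follows that $\hat t=0$ on $\{s_i=0\}$. Unbiasedness and Cauchy–Schwarz then give $\mathrm{Var}\,\hat t\ge1/\pi_i'-1$, so $\pi_i'\ge\pi_i$. Since $\sum_i\pi_i'\le n$, we have $\pi'=\pi$, and the sample size is exactly $n$. Equality in Cauchy–Schwarz forces $\hat t=\pm s_i/\pi_i$.

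Now take $w=\mathbf 1_i-\mathbf 1_j$ with $i\ne j$, and let $t_0:=s_i/\pi_i-s_j/\pi_j$. Unless both units are sampled, the observed data match an earlier case, so $\hat t=t_0$. When both are sampled, $t_0$ is constant. Since $\hat t-t_0$ has mean zero, it is uncorrelated with $t_0$. Hence
$$\mathrm{Var}\,\hat t\ge\mathrm{Var}\,t_0=\frac{1-\pi_i}{\pi_i}+\frac{1-\pi_j}{\pi_j}-\frac{2\,\mathrm{Cov}(s_i,s_j)}{\pi_i\pi_j}.$$
The assumed bound makes every covariance nonnegative. Then $\mathrm{Var}\sum_is_i\ge d>0$, which contradicts the fixed sample size. ∎

### A.4 Proof for Z-Estimation

We first record a standard contraction argument.

**Lemma 5 (Linearization).** *Suppose $\|L_N\|\le\varepsilon$ and $\|J^{-1}\nabla\hat G_N(\theta_0)-I\|\le\varepsilon$, where $2\varepsilon\le R$. Suppose $J^{-1}\nabla\hat G_N$ is $C$-Lipschitz on the ball of Assumption 1, and $\zeta:=(1+2C)\varepsilon\le\frac12$. Then $\|\hat\theta_N-\theta_0-L_N\|\le2\zeta\|L_N\|$.*

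*Proof.* The map $\Phi(h):=h-J^{-1}\hat G_N(\theta_0+h)$ has $\Phi(0)=L_N$ and is $\zeta$-Lipschitz on $\{\|h\|\le2\varepsilon\}$. It maps this ball into itself, so it has a unique fixed point $h$ there. Then $\theta_0+h$ is the root nearest to $\theta_0$, and $\|h-L_N\|\le\zeta\|h\|\le2\zeta\|L_N\|$. ∎

**Proof of Theorem 3(a).** By (1) and the law of total variance,
$$N\,\mathrm{Var}(L_N)=J^{-1}(\Sigma_m+\mathbb EV)J^{-\top},$$
where $V$ is $\Sigma_{\rm ps}(\pi)$, $V_{\rm cps}(\pi)$ or $V_{\rm cps}(\pi^+)$ according to the design. Theorems 1(ii) and 2(i) give the displayed claims.

For the last claim, write $\pi_{ij}$ for the joint inclusion probabilities of CPS. Expanding the variance of the HT estimator gives
$$\Sigma_{\rm ps}(\pi)-V_{\rm cps}(\pi)=\frac1N\sum_{i\ne j}\Big(1-\frac{\pi_{ij}}{\pi_i\pi_j}\Big)w_iw_j^\top .\tag{5}$$
Under an odds policy, all terms have the same expectation. Evaluate $e_k$ and $\tau_k$ on $\lambda_3,\dots,\lambda_N$, so that $e_{n-1}>0$. The normalizing constant of the design is $Q:=e_n+(\lambda_1+\lambda_2)e_{n-1}+\lambda_1\lambda_2e_{n-2}$, and
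$$\pi_1=\frac{\lambda_1(e_{n-1}+\lambda_2e_{n-2})}Q,\quad\pi_2=\frac{\lambda_2(e_{n-1}+\lambda_1e_{n-2})}Q,\quad\pi_{12}=\frac{\lambda_1\lambda_2e_{n-2}}Q .$$
The coefficient in (5) therefore factorizes:
$$1-\frac{\pi_{12}}{\pi_1\pi_2}=\frac{\tau_{n-1}}{(e_{n-1}+\lambda_1e_{n-2})(e_{n-1}+\lambda_2e_{n-2})}\in[0,1].$$
Units $1$ and $2$ are i.i.d. given $X_3,\dots,X_N$. So the expectation of (5) is
$$(N-1)\,\mathbb E[\tau_{n-1}\,\xi\xi^\top]\succeq0,\qquad \xi:=\mathbb E\Big[\frac{w_1}{e_{n-1}+\lambda_1e_{n-2}}\ \Big|\ X_3,\dots,X_N\Big].\qquad∎$$

**Proof of Theorem 3(b).** Note that $\alpha\le1$, and that $K\ge1$ because $J^{-1}\nabla g_{\theta_0}$ has mean $I$. Put $\rho:=\rho(d_0)$. Since $\rho(\cdot)$ is increasing, $\frac12\le\rho\le\rho(d)$.

*Step 1: A Bernstein bound.* Let $h$ be a scalar function with $|h|\le K$. Form the estimator (1) with $h$ in place of $g_\theta$, and let $U$ be its error about $\mathbb Eh(X,Y)$. With $w_i$, $\beta$ and $\Sigma_{\rm cps}$ computed from $h$,
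$$U=\frac1N\sum_i\big(h(X_i,Y_i)-\mathbb Eh\big)+\frac1N\sum_i(s_i-\pi_i)\Big(\frac{w_i}{\pi_i}-\beta\Big).$$
The number $\beta$ is a weighted average of the $w_i/\pi_i$. So every summand, including its factor $1/N$, is bounded by $B_0:=4K/(\alpha n)$. Also
$$S^2:=\frac nN\big(\mathrm{Var}\,h+\Sigma_{\rm cps}\big)\le\frac nN\Big(K^2+4K^2\Big(\frac N{\alpha n}-1\Big)\Big)\le\frac{4K^2}\alpha .$$

For $0\le t<3/B_0$, let $\psi(t):=t^2/(2(1-B_0t/3))$. A centered variable bounded by $B_0$ has log moment generating function at most $\psi(t)$ times its variance. Given the population, Lemma 3 lets us apply this fact to the second sum as if its terms were independent. We then apply it to the first sum, using $\psi(\rho t)\le\psi(t)$. The result is
$$\mathbb E\exp\{t\rho U-\psi(t)S^2/n\}\le1 .$$
Markov's inequality and the usual optimization over $t$ (Boucheron et al., 2013, Section 2.4) give, for all $x,\sigma>0$,
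$$P\big(\rho U>\sigma\sqrt{2x/n}+B_0x/3\ \text{ and }\ S^2\le\sigma^2\big)\le e^{-x}.\tag{6}$$

*Step 2: The remainder.* Let $x':=x+\log(4\ell^2)$. The bound on $\varepsilon$ implies $x'\le\alpha n$. Apply (6) at $x'$, with $\sigma^2=4K^2/\alpha$, to both signs of every entry of $J^{-1}g_{\theta_0}$ and $J^{-1}\nabla g_{\theta_0}$. There are at most $4\ell^2$ such functions. Outside an event of probability at most $e^{-x}$, every entry has error at most
$$2\big(2\sqrt2+\tfrac43\big)K\sqrt{x'/(\alpha n)}\le\varepsilon/\ell .$$
The first two hypotheses of Lemma 5 then hold.

The fixed sample size gives $N^{-1}\sum_is_i/\pi_i\le1/\alpha$, so we may take $C=3K/\alpha$. Then $\zeta\le7K\varepsilon/\alpha\le\frac12$, and
$$\|\hat\theta_N-\theta_0-L_N\|\le14K\varepsilon^2/\alpha .$$

*Step 3: The linear term.* Apply (6) to $h=-u^\top J^{-1}g_{\theta_0}$, for which $U=u^\top L_N$ and $S^2=u^\top\Sigma_Nu$. Since $B_0x/(3\rho)\le\varepsilon^2\le K\varepsilon^2/\alpha$, a union bound with Step 2 proves the claim. ∎

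**Proof of Theorem 3(c).** *Step 1: The covariance.* Let $h_i=h(X_i,Y_i)$ be integrable, and let $\varphi$ be Lipschitz on $[\gamma,1-\gamma]$. Almost surely, for large $N$ and every $T>0$,
$$\frac1N\sum_i|h_i|\,\big|\varphi(\pi_i)-\varphi(\pi^\star(X_i))\big|\le\frac{T\,\mathrm{Lip}(\varphi)}N\sum_i|\pi_i-\pi^\star(X_i)|+\frac{2\|\varphi\|_\infty}N\sum_i|h_i|1_{|h_i|>T}.$$
Let $N\to\infty$ and then $T\to\infty$. The strong law gives $N^{-1}\sum_ih_i\varphi(\pi_i)\to\mathbb E[h\varphi(\pi^\star)]$ almost surely. This applies to each average in $\Sigma_{\rm ps}$, $d/N$ and $\beta$. Hence $\Sigma_{\rm cps}\to\Sigma_{\infty,\rm cps}$ and $\Sigma_N\to\Sigma$ almost surely.

*Step 2: The linear term.* Second moments imply $\max_i\|w_i(\theta_0)\|=o(\sqrt N)$ almost surely. Fix $u$. For almost every population sequence,
$$\sqrt N\,u^\top\mathcal E(w(\theta_0))\xrightarrow{d}\mathcal N(0,u^\top\Sigma_{\infty,\rm cps}u)$$
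under the design. This follows from (F3) if the limiting variance is positive, and from Theorem 1(ii) if it is zero.

The conditional characteristic function of the design term in (1) thus converges almost surely to a constant. The other term depends only on the population and obeys the ordinary central limit theorem. Bounded convergence gives $\sqrt nL_N\xrightarrow{d}\mathcal N(0,\Sigma)$.

*Step 3: The remainder.* The law of large numbers and Theorem 1(ii), applied entrywise, give $\nabla\hat G_N(\theta_0)\xrightarrow{p}J$. The Lipschitz constant of $J^{-1}\nabla\hat G_N$ is $O_P(1)$, because its expectation is at most $\|J^{-1}\|\,\mathbb E[M(X,Y)+2M(X,f(X))]$. Lemma 5 therefore applies with probability tending to one and with $\zeta=o_P(1)$. So $\hat\theta_N-\theta_0=L_N+o_P(n^{-1/2})$, which completes the proof. ∎
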